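# A Direct Hardness Proof for Ranking Robust Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goerigk, Hamacher and Kinscherff showed that the objective ranking robust shortest path problem is NP-hard, even for two scenarios and even if all attainable path lengths are given in closed form. Their proof relies on the hardness of minmax regret shortest paths. We prove the same theorem by a single reduction from Partition, in which the rank of every path is its length plus one. The construction also covers spanning trees.

If the lengths need not be given, a symmetry argument suffices to show that finding an optimal path is NP-hard. This argument applies to solution ranking as well.

**Keywords:** Robust Optimization, Ranking Robustness, Shortest Paths, Computational Complexity

## 1 Introduction

An evacuation route usually has to be fixed before the condition of the roads is known. Robust optimization models this situation by a set $\mathcal U$ of cost scenarios and asks for one solution from a feasible set $\mathcal X$ that is acceptable in all of them. With $f(x,c)=c^tx$, the classical *minmax* model is

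$$MM\qquad \min\Big\{\max_{c\in\mathcal U} f(x,c) : x\in\mathcal X\Big\}.$$

The *minmax regret* model first subtracts the optimal value of each scenario. We refer to [ABV09] for a survey of both.

Goerigk, Hamacher and Kinscherff [GHK16] proposed to minimize the worst *rank* of a solution instead. Their paper does not label one result as its main theorem. We take this to be its central complexity result, Theorem 6: objective ranking robust shortest paths are NP-hard to compute, even for two scenarios and given objective values.

Their proof, the only one we know of, has two layers. The first is the theorem of Yu and Yang [YY98] that minmax regret shortest paths are NP-hard for two scenarios, which itself requires a reduction from Partition. The second extends an arbitrary regret instance by scenario-independent edges, so that path lengths become consecutive and regret can be translated into rank.

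We replace both layers by one explicit graph. No regret problem appears, and the only result we import is the NP-completeness of Partition. All objective values can be read off from two families of paths, and the reduction is verified by adding two numbers.

The building blocks are known. Encoding Partition by a chain of two-way choices is standard for paths with two costs, see [YY98] and [PS03, Proposition 2]. Chains with powers of two occur in [Han80], and the idea of making path lengths consecutive is due to [GHK16]. Our contribution is to combine them so that the intermediate theorem is no longer needed. We also show that the extra edges can be dropped altogether if the values need not be given and an optimal path is to be found.

Section 2 fixes the notation, and Section 3 contains the proof. Section 4 presents the symmetry argument, and Section 5 concludes the paper. For completeness, the appendices give short proofs of the two structural results, Theorems 1 and 3, of [GHK16]. Apart from a simpler tightness instance, those arguments are known.

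## 2 Ranking Robustness

Let $\mathcal X\subseteq\{0,1\}^m$ be nonempty. The following notions are those of [GHK16], expressed through ranks.

**Definition 1.** *For $c\in\mathcal U$, let $val(1,c)<\dots<val(L(c),c)$ be the distinct values of $f(\cdot,c)$ on $\mathcal X$. The **objective rank** of $x$ in scenario $c$ is the index $i$ with $f(x,c)=val(i,c)$. Its **solution rank** is its position in a list of $\mathcal X$ sorted by nondecreasing $f(\cdot,c)$, with ties broken in a prescribed way.*

**Definition 2.** *For either kind of rank, $x$ is **$K$-ranking robust** if its rank is at most $K$ in every scenario. The problems **ORR** (objective ranks) and **SRR** (solution ranks) ask for the least $K$ for which such a solution exists, denoted by $K_O^*$ and $K_S^*$, respectively. A solution attaining this value is **optimal**.*

Numbers are encoded in binary, so $L(c)$ may be exponential in the input size. As in the proof in [GHK16], the values $val(i,c)$ are *given* by a formula in $i$. We return to this point in Remark 1.

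## 3 Ranking Robust Shortest Paths

Let $\mathcal X$ be the set of simple $s$–$t$ paths of a directed graph with nonnegative integer edge lengths. A *chain* consists of nodes $s=v_0,v_1,\dots,v_\ell=t$ and two parallel edges from $v_{j-1}$ to $v_j$ for each $j$. We call such a pair of edges a *stage*.

**Theorem 1** ([GHK16, Theorem 6])**.** *The objective ranking robust shortest path problem is NP-hard, even for two scenarios and with all values given in closed form. Specifically, deciding whether $K_O^*\le K$ and finding an optimal path are both NP-hard on chains with $\mathcal U=\{c_1,c_2\}$, known $L(c)$, and*

$$val(i,c)=i-1\qquad\text{for all } c\in\mathcal U,\ i=1,\dots,L(c).$$

*Proof.* We reduce from Partition, which is NP-complete [GJ79]. Given positive integers $a_1,\dots,a_n$ with sum $2B$, $B\in\mathbb N$, it asks whether some $I\subseteq\{1,\dots,n\}$ satisfies $a(I):=\sum_{i\in I}a_i=B$.

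Let $k=\lceil\log_2(2B)\rceil$ and build the chain with the $n+k$ stages of Table 1. It has polynomial size.

| Stage | First edge | Second edge |
|---|---|---|
| item $i=1,\dots,n$ | $(a_i,\,0)$ | $(0,\,a_i)$ |
| bit $j=0,\dots,k-1$ | $(2^j,\,2^j)$ | $(0,\,0)$ |

Table 1: Edge lengths in the scenarios $(c_1,c_2)$.

A path $x$ amounts to a free choice of a set $I$ of items and of a number $r\in\{0,\dots,2^k-1\}$. Here $I$ and the binary digits of $r$ record where the first edge is taken. The lengths of $x$ are

$$f(x,c_1)=a(I)+r,\qquad f(x,c_2)=2B-a(I)+r. \tag{1}$$

All lengths are integers between $0$ and $2B+2^k-1$. In either scenario, the two choices $I=\emptyset$ and $I=\{1,\dots,n\}$ already produce all integers in $[0,\,2^k-1]$ and in $[2B,\,2B+2^k-1]$. Since $2^k\ge 2B$, no value is missing. Hence $L(c)=2B+2^k$ and $val(i,c)=i-1$.

A path is therefore $(B+1)$-ranking robust iff both lengths in (1) are at most $B$. Their sum is $2B+2r$, so this happens iff $r=0$ and $a(I)=B$. Thus $K_O^*\le B+1$ iff a partition exists, and in that case every optimal path exhibits one. □

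The next example shows what the bit stages do.

**Example 1.** *Let $(a_1,a_2)=(1,3)$, so that $B=2$ and no partition exists. Table 2 lists the paths with $r=0$. Without the bit stages, the length $2$ does not occur, and $K_O^*=3=B+1$. With them, the gap is filled, and $K_O^*=4$.*

| $I$ | Lengths | Ranks without bit stages | Ranks with bit stages |
|---|---|---|---|
| $\emptyset$ | $(0,4)$ | $(1,4)$ | $(1,5)$ |
| $\{1\}$ | $(1,3)$ | $(2,3)$ | $(2,4)$ |
| $\{2\}$ | $(3,1)$ | $(3,2)$ | $(4,2)$ |
| $\{1,2\}$ | $(4,0)$ | $(4,1)$ | $(5,1)$ |

Table 2: Objective ranks in Example 1.

The same instances yield Corollary 1 of [GHK16], and parallel edges are not essential.

**Corollary 1.** *The objective ranking robust spanning tree problem is NP-hard, even for two scenarios and with $val(i,c)=i-1$ given. For both paths and trees, hardness persists on graphs without parallel edges.*

*Proof.* If directions are ignored, the spanning trees of a chain are exactly its $s$–$t$ paths. This proves the first claim.

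For the second, subdivide one edge of each stage. One half keeps the lengths of the edge, and the other gets lengths $(0,0)$. Path lengths do not change.

A stage with length vectors $p,q$ is now a triangle, to which a spanning tree assigns the cost $p$, $q$ or $p+q$. In each scenario one of $p,q$ is zero, so the third option creates no new objective value. It can also be replaced by $p$ without increasing the cost in either scenario. Hence the values $val(i,c)$ and $K_O^*$ are unchanged. □

**Remark 1.** On acyclic graphs, the two-scenario problem becomes polynomial if the values are written out one by one as part of the input. To see this, delete all nodes that lie on no $s$–$t$ path. Appending a fixed $v$–$t$ path shows that the $s$–$v$ paths have at most $L(c)$ distinct lengths in scenario $c$. The at most $L(c_1)L(c_2)$ length pairs at each node can thus be computed in topological order. For these graphs, the values must therefore be given compactly for hardness to hold, unless P = NP. We make no claim about written-out lists on graphs with cycles.

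## 4 Interrelation between Ranking and Minmax Robustness

The item stages alone are symmetric in the two scenarios. This is enough to make the search for an optimal path hard.

**Proposition 1.** *Let $\mathcal U$ be finite, and let the multiset $\{f(x,c):x\in\mathcal X\}$ be the same for all $c\in\mathcal U$. Then every optimal solution of ORR, and of SRR with any tie breaking, is optimal for MM.*

*Proof.* Write $F(x)=\max_{c\in\mathcal U}f(x,c)$, and suppose that $F(x)<F(y)$. Let $K$ count the entries of the common multiset that are at most $F(x)$, with multiplicity for SRR and without for ORR. Then $x$ has rank at most $K$ in every scenario, while $y$ has rank greater than $K$ in a scenario attaining $F(y)$. So $y$ is not optimal. □

**Corollary 2.** *Finding an optimal path for SRR with any tie breaking, or for ORR without given values, is NP-hard on chains with two scenarios.*

*Proof.* Use only the item stages of Table 1. Complementing $I$ exchanges the two lengths of a path, so Proposition 1 applies. An optimal path thus minimizes $\max\{a(I),\,2B-a(I)\}$, and this minimum equals $B$ iff a partition exists. □

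On these shorter chains, deciding whether $B$ is one of the values $val(i,c)$ is the Partition problem itself. The bit stages in Theorem 1 are what allows the reduction to supply all values.

## 5 Conclusion

We proved the NP-hardness of objective ranking robust shortest paths, for two scenarios and values given in closed form, by one reduction from Partition. The theorem is that of [GHK16], but its proof no longer depends on minmax regret. Without given values, the hardness of finding an optimal path follows from symmetry alone, for objective and solution ranks alike.

## A The Bound between SRR and ORR and its Tightness

The upper bound on $K_S^*$ below is known from fallback bargaining [BK01], and we use the veto argument given in [BHM21, Section 1]. The tightness instance replaces the one in [GHK16, Appendix A].

**Theorem 2** (cf. [GHK16, Theorem 3])**.** *Let $\mathcal U$ be finite, $M=|\mathcal U|$, $N=|\mathcal X|$ and $R=\lfloor\frac{M-1}{M}N\rfloor+1$. Then*

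$$K_S^*/R\le K_O^*\le K_S^*.$$

*For all $M,N\ge1$, there is an instance with $K_O^*=1$ and $K_S^*=R$.*

*Proof.* Put $q=\lceil N/M\rceil-1$, so that $R=N-q$. Let each scenario strike out its last $q$ solutions. Since $Mq<N$, some solution survives, and $K_S^*\le R\le R\,K_O^*$. The other inequality holds because an objective rank never exceeds the corresponding solution rank.

For tightness, let $\mathcal X$ consist of the $N$ unit vectors, identified with $1,\dots,N$, and break ties by increasing index. The consecutive blocks $E_j=\{e:\lceil eM/N\rceil=j\}$, $j=1,\dots,M$, each have at most $q+1$ elements. In scenario $j$, give $e$ the cost $j+1$ if $j<M$ and $e\in E_j$, and the cost $j$ otherwise.

Solution $N\in E_M$ is optimal in every scenario, so $K_O^*=1$. Block $E_j$ comes last in scenario $j$, by cost if $j<M$ and by tie breaking if $j=M$. Hence every solution has solution rank at least $N-q$ in some scenario, and $K_S^*=R$. □

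## B SRR with Interval Uncertainty

The following proof condenses that of [GHK16]. It uses the worst-case scenario familiar from minmax regret [ABV09].

**Theorem 3** ([GHK16, Theorem 1])**.** *Let $\mathcal U=\prod_e[\underline c_e,\overline c_e]$, and assume that any two solutions are ordered in the same way in all scenarios in which they tie. Then $x$ is $K$-solution ranking robust for $\mathcal U$ iff it is so for the extreme points of $\mathcal U$.*

*Proof.* Define the extreme point $\hat c$ by $\hat c_e=\overline c_e$ if $x_e=1$, and $\hat c_e=\underline c_e$ otherwise. If $y$ precedes $x$ in a scenario $c\in\mathcal U$, then

$$\hat c^{\,t}(x-y)=c^t(x-y)+\sum_{e:\,x_e\ne y_e}|\hat c_e-c_e|\ \ge\ c^t(x-y)\ \ge\ 0.$$

A tie in $\hat c$ thus forces a tie in $c$, and both are broken alike. So $y$ precedes $x$ in $\hat c$ as well, and the rank of $x$ over $\mathcal U$ is largest at $\hat c$. □
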